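# Optimal Approximation Sets for the Projected Multi-objective SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Projected Multi-objective SVM (**PM**) of Liu, Martín-Barragán and Prieto obtains all its Pareto-optimal classifiers by shifting the thresholds of one-against-one SVMs. A finite set of these classifiers is assessed by the hypervolume of its class-wise accuracies. We determine the worst-case size that such a set needs as the number $m$ of classes grows. On a finite evaluation sample, let $\rho^2$ bound the sum, over ordered class pairs, of one minus the binary hypervolume. Suppose that $m\rho\to\infty$ and $\kappa\rho^2\log m\le c<1$, where $\kappa\approx0.687$ is an extremal autocorrelation constant. We prove that, for any $\delta>0$, a set of $\exp((\sqrt3+\delta)m\rho)$ Pareto-optimal solutions tuned on that sample has hypervolume tending to one. Both constants are optimal. On some data sets, any $\exp((\sqrt3-\delta)m\rho)$ classifiers, of any kind, have hypervolume tending to zero. For every $c>1$, there are data sets on which the entire Pareto-optimal set of **PM** has hypervolume tending to zero.

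*Keywords:* Multiple objective programming, Support vector machine, Hypervolume indicator, Approximation set, Multi-class ROC analysis

## 1. Introduction

When classification errors have unequal and poorly known costs, it is useful to offer the decision maker a menu of classifiers. For two classes, Carrizosa and Martín-Barragán (2006) showed that the Pareto-optimal solutions of a bi-objective margin problem are parallel hyperplanes. Liu et al. (2021) extended this to $m$ classes with **PM**, whose Pareto-optimal set comes from one quadratic program. They sampled 100 solutions and reported the hypervolume of the class-wise accuracies on data with up to ten classes. This leaves open how long the menu must be when there are many classes, and whether another method could offer a much shorter one.

Two lines of work bear on these questions. The first is multi-class ROC analysis. Scurfield (1996) related the volume under the ROC surface to a probability of correct assignment, and Feng et al. (2026) give an assignment formula for the volume attained by unrestricted allocation rules. Hand and Till (2001) averaged the pairwise areas under the ROC curve (AUC). Ferri et al. (2003) and Landgrebe and Duin (2007) studied approximations of the multi-class surface and its volume. The second line is hypervolume maximization by random scalarization (Zhang and Golovin, 2020). For general frontiers, the optimal loss with $N$ solutions decays roughly like $N^{-1/m}$ (Zhang, 2024).

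These results do not answer our questions. First, the volume formulas concern a whole surface rather than a menu of given size. Second, the pairwise scores of **PM** need not be likelihood ratios, or even be consistent with one another. Finally, a rate of $N^{-1/m}$ says nothing when $N=e^{o(m)}$.

In this paper we measure the difficulty of the binary problems by one number $\rho$, defined in Eq. (4), and we prove three results as $m\to\infty$.

- If $m\rho\to\infty$ and $\kappa\rho^2\log m\le c<1$, then $\exp((\sqrt3+\delta)m\rho)$ solutions of **PM**, drawn by an explicit rule, have hypervolume $1-o(1)$ (Theorem 3.4).
- No classification method can lower the constant $\sqrt3$ (Theorem 4.1).
- For **PM**, the condition $c<1$ cannot be relaxed to any $c>1$, however many solutions are used (Theorem 4.2).

The rule tunes its thresholds on the sample where the hypervolume is measured. Our results therefore concern the approximation of a frontier, and they are not generalization bounds.

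The proof borrows random covering from rate-distortion theory (Shannon, 1959). It also borrows the exponentially tilted count of cycles used for planted matchings (Ding et al., 2021). That count involves Bhattacharyya coefficients, which are not bounded by a constant times the square root of the AUC defect. We instead confine the count to a window of length $\log m$, which produces $\kappa$, and we link it to the hypervolume by a replacement lemma for monotone systems.

Section 2 fixes the notation. Section 3 gives the sampling rule and its guarantee, Section 4 gives the two examples, and Section 5 concludes.

## 2. Multi-class classification and the hypervolume indicator

Let $G=\{1,\dots,m\}$, and let $I_p$ be the training objects of class $p$, with repetitions allowed. For $p<q$, let $f^{pq}(x)=\omega x+b$ be given by the unique solution of
$$\min_{\omega,b}\ \|\omega\|^2+c^{pq}\sum_{x\in I_p}\big((1-\omega x-b)^+\big)^2+c^{qp}\sum_{x\in I_q}\big((1+\omega x+b)^+\big)^2. \tag{1}$$
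Our examples have all $c^{pq}=1$. Writing $\xi_x$ for the slacks, the optimality conditions are then
$$\omega^T=\sum_{x\in I_p}\xi_xx-\sum_{x\in I_q}\xi_xx,\qquad \sum_{x\in I_p}\xi_x=\sum_{x\in I_q}\xi_x. \tag{2}$$

We use Corollary 3.4 of Liu et al. (2021) in the following form. In their parameters, $\tau^{pq}=(\theta^{pq}-\theta^{qp})/(\theta^{pq}+\theta^{qp})$.

**Property 2.1.** *The classifiers defined by the Pareto-optimal solutions of **PM** are exactly the following. Choose $\tau^{pq}\in(-1,1)$ for each $p<q$. The pair votes for $p$ if $f^{pq}(x)>\tau^{pq}$, and for $q$ otherwise. The class with most votes is selected, and ties go to the smaller index.*

Fix a finite evaluation sample containing every class. Let $P_p$ be its empirical distribution in class $p$, and let $X_p\sim P_p$ be independent. A classifier has accuracy vector $a$, where $a_p$ is the probability that it assigns $X_p$ to $p$. Let $V$ be uniform on $(0,1)^m$. The hypervolume of a set $\mathcal A$ of classifiers is
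$$I_H(\mathcal A)=P(V\le a\text{ for the accuracy vector }a\text{ of some member of }\mathcal A).$$

For $p<q$, the binary errors at threshold $\tau$ are
$$e_{pq}(\tau)=P_p(f^{pq}\le\tau),\qquad e_{qp}(\tau)=P_q(f^{pq}>\tau).$$
The *defect* $\epsilon_{pq}=\epsilon_{qp}$ is one minus the hypervolume of these binary classifiers, over $\tau\in(-1,1)$. By the usual rank formula for the AUC,
$$\epsilon_{pq}=P\big(\bar f^{pq}(X_p)\le\bar f^{pq}(X_q)\big), \tag{3}$$
where the bar denotes clipping to $[-1,1]$. Throughout, $\rho$ is a number with
$$\sum_{p\ne q}\epsilon_{pq}\le\rho^2, \tag{4}$$
the sum being over ordered pairs.

Finally, write $(h_1\star h_2)(t)=\int h_1(u)h_2(u-t)\,du$, and define
$$\kappa=\sup\{\|h\star h\|_2^2:\ h\in L^2[0,1],\ \|h\|_2=1\}.$$
The constant function and Young's inequality give $2/3\le\kappa\le1$. Garsia et al. (1969) found $\kappa\approx0.687$. Our proofs do not use this numerical value.

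## 3. Approximation sets for the projected multi-objective SVM

We draw a Pareto-optimal solution as follows.

- **Step 1.** Draw independent uniform numbers $z_1,\dots,z_m\in(0,1)$.
- **Step 2.** For each $p<q$, choose $\tau^{pq}\in(-1,1)\cup\{\pm\infty\}$ minimizing $e_{pq}(\tau)/z_p+e_{qp}(\tau)/z_q$.
- **Step 3.** Discard the draw if some threshold is infinite.

Put $\sigma_p=-\frac12\log z_p$, which is exponential with rate 2. Call a threshold *$t$-optimal* for the ordered pair $(p,q)$ if it minimizes $e^te_{pq}+e^{-t}e_{qp}$ over the set in Step 2. That step thus chooses a $(\sigma_p-\sigma_q)$-optimal threshold. Define
$$Y_{pq}=\sup\{t:\text{ some }t\text{-optimal threshold votes for }q\text{ at }X_p\},\qquad \psi_{pq}(t)=e^tP(Y_{pq}\ge t),$$
with $\sup\emptyset=-\infty$. The variable $Y_{pq}$ is a function of $X_p$ alone.

**Lemma 3.1.** *We have $Y_{pq}<\infty$ and $\|\psi_{pq}\|_2^2\le\epsilon_{pq}$. Moreover,*
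$$2E(\sigma_q+Y_{pq})^++2E(\sigma_p+Y_{qp})^+\le2\sqrt{3\epsilon_{pq}}. \tag{5}$$

*Proof.* As $t$ increases, the optimal error pair $(e_{pq},e_{qp})$ runs through the vertices $(x_0,y_0),\dots,(x_n,y_n)$ of the lower convex envelope of the attainable pairs. The $x_i$ decrease, and the infinite thresholds ensure that $y_0=x_n=0$. At the $i$-th breakpoint $t_i$ we have $e^{2t_i}(x_{i-1}-x_i)=y_i-y_{i-1}$.

The sets of class $p$ objects that lose the vote are nested as the threshold varies. Hence $Y_{pq}<\infty$, and away from the breakpoints $P(Y_{pq}\ge t)$ equals the optimal $e_{pq}$. Therefore
$$\|\psi_{pq}\|_2^2=\frac12\sum_ie^{2t_i}(x_{i-1}^2-x_i^2)=\sum_i\frac{x_{i-1}+x_i}{2}(y_i-y_{i-1}).$$
This is the area between the axes and the envelope, which is at most $\epsilon_{pq}$.

Let $\phi(t)=\min_\tau(e^te_{pq}+e^{-t}e_{qp})\le e^{-|t|}$. Almost everywhere,
$$\psi_{pq}(t)=\tfrac12(\phi+\phi')(t),\qquad\psi_{qp}(-t)=\tfrac12(\phi-\phi')(t).$$
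Hence $\int(\phi^2+\phi'^2)\le4\epsilon_{pq}$. Also,
$$E(\sigma_q+Y_{pq})^+=\int P(Y_{pq}\ge t)P(\sigma_q\ge-t)\,dt=\int\psi_{pq}(t)e^{-|t|}dt.$$
So the left side of Eq. (5) equals $2\int\phi(t)e^{-|t|}dt$. The function $\phi_0(t)=(1+|t|)e^{-|t|}$ satisfies $\phi_0-\phi_0''=2e^{-|t|}$ and $\int(\phi_0^2+\phi_0'^2)=3$. The left side is therefore $\int(\phi\phi_0+\phi'\phi_0')$, and the Cauchy–Schwarz inequality gives Eq. (5). □

The constant $\kappa$ enters through the next lemma, which is proved in Appendix A.

**Lemma 3.2.** *Let $Y$ take finitely many values in $[-\infty,\infty)$. Put $\psi(t)=e^tP(Y\ge t)$ and $(Th)(t)=E[e^Yh(t-Y)]$, where $Y=-\infty$ contributes zero. For nonnegative $h\in L^2[0,L]$,*
$$\|1_{[0,L]}Th\|_2^2\le\kappa(L+L^{1/3})(1+\pi^2L^{-2/3})\,\|\psi\|_2^2\|h\|_2^2.$$

Our third lemma lets us replace the accuracy targets $V_p$ by the objects $X_p$. Let $\mathbb L=\{0,\Delta,2\Delta,\dots\}$. Call $F:\mathbb L^m\to\mathbb L$ *$p$-regular* if it does not depend on $s_p$, is nondecreasing, and satisfies $F(s+t\mathbf1)\le F(s)+t$ for all $t\in\mathbb L$.

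**Lemma 3.3.** *Let $F_p$ be $p$-regular for each $p$, and consider the system $s_p\ge F_p(s)$, $p\in G$, on $\mathbb L^m$.*

*(1) If it has a solution, it has a least solution $s^*$, and $s^*_p=F_p(s^*)$ for all $p$.*

*(2) Suppose that the $F_p$ are random and independent. Then the law of $s^*$, with "no solution" as an extra value, is determined by the laws of the individual variables $F_p(s)$.*

*Proof.* The solutions of each inequality are closed under coordinatewise minima, so a least solution exists. A coordinate with strict inequality could be lowered. This proves (1).

For (2), fix $b\in\mathbb L^m$ and $p$, and condition on the maps $F_q$ with $q\ne p$. Let $B$ be the finite set of $s\le b$ that satisfy all inequalities except possibly the $p$-th. If $B$ is empty, the event $s^*\le b$ fails. Otherwise, let $\hat s$ be the least element among those members of $B$ whose $p$-th coordinate is largest.

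Suppose that some $s\in B$ satisfies the $p$-th inequality, and put $t=\hat s_p-s_p\ge0$. By regularity, $s+t\mathbf1$ solves the system. So $\min(\hat s,s+t\mathbf1)$ lies in $B$ and has $p$-th coordinate $\hat s_p$. It follows that $\hat s\le s+t\mathbf1$, and hence $F_p(\hat s)\le F_p(s)+t\le\hat s_p$.

Thus the conditional probability of $s^*\le b$ is $P(F_p(\hat s)\le\hat s_p)$, which involves $F_p$ at one point only. Replacing the maps one at a time proves (2). □

**Theorem 3.4.** *Fix $c\in(0,1)$ and $\delta>0$. Consider any sequence of training and evaluation samples with $m\to\infty$ that satisfies Eq. (4), where*
$$m\rho\to\infty,\qquad\kappa\rho^2\log m\le c.$$
*Let $\mathcal A$ consist of the solutions kept from $N\ge\exp((\sqrt3+\delta)m\rho)$ independent draws. Then $E\,I_H(\mathcal A)\to1$.*

*Proof.* We repair a random draw until it dominates $V$. The cost of this repair bounds the probability that an unrepaired draw dominates $V$. We then estimate the cost by counting chains of repairs.

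Let $S$ be the symmetric matrix with entries $S_{pq}=\sqrt{\epsilon_{pq}}$ and zero diagonal. Its Frobenius norm is at most $\rho$, so
$$\mathbf1^TS^k\mathbf1\le m\rho^k\quad(k\ge1),\qquad\operatorname{tr}S^k\le\rho^k\quad(k\ge2). \tag{6}$$
Note also that $\rho\to0$.

*(a) Rounding.* Let $r_p$ be $\sigma_p$ rounded down to $\mathbb L$. Its law is $\mu(t)=(1-e^{-2\Delta})e^{-2t}$. Let $\hat Y_{pq}$ be $Y_{pq}+\Delta$ rounded up to $\Delta\mathbb Z$, with $-\infty$ unchanged. For a positive $A\in\mathbb L$, define
$$g(d)=2d\quad(0\le d<A),\qquad g(d)=3d\quad(d\ge A).$$
Lemma 3.1 and the Cauchy–Schwarz inequality give, for every real $b$,
$$P(\sigma_q+Y_{pq}\ge b)=2e^{-b}\int_0^\infty e^{-t}\psi_{pq}(b-t)\,dt\le\sqrt2S_{pq}e^{-b}.$$
Since $r_q+\hat Y_{pq}\le\sigma_q+Y_{pq}+2\Delta$, for $\Delta\le1$ we obtain
$$Eg\big((r_q+\hat Y_{pq})^+\big)\le2E(\sigma_q+Y_{pq})^++C_0\big(\Delta+(A+1)e^{-A}\big)S_{pq},$$
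where $C_0$ is absolute. Fix $\Delta$ small and then $A$ large, so that $e^{2\Delta}\sqrt c<1$, $e^{-A}\le1-e^{-\Delta}$, and, by Eqs. (5) and (6),
$$\sum_{p\ne q}Eg\big((r_q+\hat Y_{pq})^+\big)\le(\sqrt3+\delta/4)m\rho. \tag{7}$$
From now on, constants may depend on $c$, $\Delta$ and $A$.

For $s\in\mathbb L^m$, define
$$\Gamma_p(s)=\max_{q\ne p}(s_q+\hat Y_{pq})^+,\qquad\Gamma'_p(s)=\min\{t\in\mathbb L:P(\Gamma_p(s)\le t)\ge V_p\}.$$
Both maps are $p$-regular, and they have the same law at each $s$. The first depends only on $X_p$, and the second only on $V_p$. Put
$$\mathcal C(V)=\{s\in\mathbb L^m:s_p\ge\Gamma'_p(s)\text{ for all }p\}.$$

If $\Gamma_p(r)\le r_p$, then $\sigma_p-\sigma_q>Y_{pq}$ for all $q\ne p$. Class $p$ then receives all its $m-1$ possible votes at $X_p$ and is selected. When $r\in\mathcal C(V)$, this has probability at least $V_p>0$ for every $p$. In particular, no threshold is infinite. So every draw with $r\in\mathcal C(V)$ is kept and dominates $V$.

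*(b) The cost of a repair.* For $u,\gamma\ge0$, put
$$\Phi(u,\gamma)=\max\{u+\min(\gamma,A),\ \gamma\}.$$
This function is nondecreasing and 1-Lipschitz in $\gamma$, and $\max(u,\gamma)\le\Phi(u,\gamma)\le u+\gamma$. Let $s^*$ be the least solution of
$$s_p\ge\Phi(r_p,\Gamma'_p(s)),\qquad p\in G. \tag{8}$$
Define $K=\sum_pg(s_p^*-r_p)$, with $K=\infty$ if there is no solution. We claim that
$$P(r\in\mathcal C(V)\mid V)\ge E(e^{-K}\mid V). \tag{9}$$

Fix $V$ and a possible value $s$ of $s^*$. Then $s\in\mathcal C(V)$. Every $r$ leading to $s$ satisfies $\Phi(r_p,\Gamma'_p(s))=s_p$ for each $p$. This equation determines $r_p$ unless $s_p=\Gamma'_p(s)>A$, in which case it forces $s_p-r_p\ge A$. Summing over its solutions, with $d=s_p-r_p$, we get in both cases
$$\sum\mu(r_p)e^{-g(d)}=\mu(s_p)\sum e^{2d-g(d)}\le\mu(s_p).$$
The second case uses $e^{-A}\le1-e^{-\Delta}$. Multiplying over $p$ and summing over $s$ proves Eq. (9).

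We will show that
$$P(K>K_0)\to0,\qquad\text{where }K_0=(\sqrt3+\delta/2)m\rho. \tag{10}$$
By Lemma 3.3, applied conditionally on $r$, the law of $K$ is unchanged if $\Gamma'_p$ is replaced by $\Gamma_p$ in Eq. (8). We make this replacement in (c)–(e).

*(c) Chains.* Consider classes $p_0,\dots,p_k$, with consecutive classes different. Given a starting level $w_0\in\{r_{p_0},r_{p_0}+A\}$, define inputs and levels by
$$\gamma_j=w_{j-1}+\hat Y_{p_jp_{j-1}},\qquad w_j=\Phi(r_{p_j},\gamma_j^+).$$
We call the sequence a *chain* if the classes are distinct and all inputs are positive. We call it a *circuit* if $k\ge2$, the only repetition is $p_k=p_0$, the starting level is $r_{p_0}+A$, and all inputs are positive.

Put $L=\log m$ and $\alpha_j=S_{p_jp_{j-1}}$. Suppose that the classes are distinct, except possibly that $p_k=p_0$. We claim that, for $b\in\mathbb L$,
$$P\big(\gamma_1,\dots,\gamma_{k-1}\in(0,L],\ \gamma_k\ge b\big)\le Ce^{-b}\Lambda^{(k-2)^+}\prod_{j=1}^k\alpha_j, \tag{11}$$
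where $\Lambda=(1+o(1))e^{2\Delta}\sqrt{\kappa L}$ does not depend on the sequence.

The variables $r_{p_0},\dots,r_{p_{k-1}},X_{p_1},\dots,X_{p_k}$ are independent. On $\Delta\mathbb Z$, put
$$\hat\psi_j(t)=e^tP(\hat Y_{p_jp_{j-1}}\ge t),\qquad\nu_j(t)=e^tP(\hat Y_{p_jp_{j-1}}=t),\qquad\chi(t)=e^{-t}1_{t\ge0}.$$
Write $\|\cdot\|$ for the $\ell^2$ norm. As a function on $\mathbb R$, $\hat\psi_j$ has $L^2$ norm at most $e^{2\Delta}\alpha_j$, and it is at least $e^{-\Delta}\hat\psi_j(t)$ on $[t-\Delta,t]$. Hence
$$\|\nu_j\|\le\|\hat\psi_j\|\le C\alpha_j. \tag{12}$$

Let $\mathcal E_j$ be the event $\gamma_1,\dots,\gamma_j\in(0,L]$, and put
$$u_j(t)=e^tP(\mathcal E_j,\gamma_j=t),\qquad v_j(t)=e^tP(\mathcal E_j,w_j=t).$$
The level $w_j$ equals $\gamma_j$ or $r_{p_j}+\min(\gamma_j,A)$. Given the inputs so far, the latter equals $t$ with probability at most $e^{2A-2t}$. Also, $P(\mathcal E_j)=\langle u_j,\chi\rangle$. Therefore
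$$v_0\le C\chi,\qquad v_j\le u_j+C\|u_j\|\chi,\qquad u_j=1_{(0,L]}(\nu_j*v_{j-1})\qquad(1\le j<k).$$

By Eq. (12) and Young's inequality, $\|\nu_j*\chi\|\le C\alpha_j$. In particular, $\|u_1\|\le C\alpha_1$. For $j\ge2$, apply Lemma 3.2 to the step function that equals $u_{j-1}(t)$ on $(t-\Delta,t]$. This gives
$$\|u_j\|\le\big((1+o(1))e^{2\Delta}\sqrt{\kappa L}+C\big)\alpha_j\|u_{j-1}\|.$$
We take $\Lambda$ to be the factor in parentheses. The probability in Eq. (11) equals $e^{-b}\sum_tv_{k-1}(t)\hat\psi_k(b-t)$, so the Cauchy–Schwarz inequality proves the claim.

By the choice of $\Delta$, we have $\limsup\Lambda\rho<1$. Stop each chain at its first input above $L$, and sum Eq. (11) using Eq. (6). The probability that some chain has an input above $L$ is then $O(e^{-L}m\rho)=O(\rho)$. The probability of a circuit whose first $k-1$ inputs are at most $L$ is
$$O\Big(\sum_{k\ge2}\Lambda^{k-2}\rho^k\Big)=O(\rho^2).$$
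So, with probability $1-o(1)$, there is no circuit and all inputs of all chains are at most $L$. Call this event $\mathcal G$.

*(d) A solution built from chains.* Let $\bar s_p$ be the largest final level among the chains that start at level $r_{p_0}$ and end at $p$, allowing $k=0$. We show that $\bar s$ solves the system on $\mathcal G$.

Suppose not. Since $\bar s_p\ge r_p$, there are $p\ne q$ such that appending $p$ to a chain attaining $\bar s_q$ gives a positive input and a level $w_k>\bar s_p$. By the definition of $\bar s_p$, this class already occurs in the chain, say $p=p_i$. Then $w_k>w_i$.

If $w_j\le r_{p_j}+A$ for some $i<j\le k$, go once around the cycle from $p_j$, starting at level $r_{p_j}+A$. By monotonicity and $w_k>w_i$, every input is at least its original value. This is a circuit.

Otherwise, $w_j=\gamma_j$ for all $i<j\le k$. The values $\hat Y$ around the cycle then sum to $w_k-w_i>0$. Starting after a smallest partial sum gives a rotation whose partial sums are all nonnegative. Since $\Phi(u,\gamma)\ge\gamma$ and $A>0$, this rotation is a circuit.

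Both cases contradict $\mathcal G$. Hence $s^*\le\bar s$ on $\mathcal G$.

*(e) The total cost.* In a chain with $k\ge1$ we have $w_k-r_{p_k}\le\gamma_k$. So $K\le K_1+K_2$ on $\mathcal G$, where
$$K_1=\sum_pg(\Gamma_p(r)),$$
and $K_2$ is the sum of $g(\gamma_k)$ over the chains with $k\ge2$ whose inputs are at most $L$. Eqs. (6) and (11) give $EK_2=O(m\rho^2)=o(m\rho)$.

Given $r$, the terms of $K_1$ are independent. Eq. (11) with $k=1$ therefore gives
$$E\operatorname{Var}(K_1\mid r)\le\sum_{p\ne q}E\big[g\big((r_q+\hat Y_{pq})^+\big)^2\big]=O(m\rho).$$
Moreover, $E(K_1\mid r)\le\sum_qh_q(r_q)$, where
$$h_q(t)=\sum_{p\ne q}Eg\big((t+\hat Y_{pq})^+\big)=e^t\sum_{p\ne q}\sum_{d\in\mathbb L}g(d)e^{-d}\nu_{pq}(d-t)$$
and $\nu_{pq}(t)=e^tP(\hat Y_{pq}=t)$. By Eq. (12) and Young's inequality,
$$Eh_q(r_q)^2\le\sum_{t\in\mathbb L}e^{-2t}h_q(t)^2\le C\Big(\sum_pS_{pq}\Big)^2.$$
Thus $\sum_qh_q(r_q)$ has variance $O(m\rho^2)$, and its mean is bounded by Eq. (7). Both variances are $o((m\rho)^2)$. The inequalities of Chebyshev and Markov now prove Eq. (10).

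Finally, return to the original system in Eq. (8). By Eqs. (9) and (10), outside a set of targets $V$ of volume $o(1)$, one draw dominates $V$ with probability at least $e^{-K_0}/2$. All $N$ draws then fail with probability at most $\exp(-e^{\delta m\rho/2}/2)$, which tends to zero. □

Taking $\rho^2=c/(\kappa\log m)$ gives a statement about the whole frontier.

**Corollary 3.5.** *If $\kappa\log m\sum_{p\ne q}\epsilon_{pq}\le c$ for a fixed $c<1$, the hypervolume of the Pareto-optimal set of **PM** tends to one as $m\to\infty$.*

## 4. Extremal data sets

In both examples the evaluation sample is the training sample, the SVMs are linear, and all $c^{pq}=1$.

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and a sequence $\rho=\rho_m$ with $\rho\to0$ and $m\rho\to\infty$. For all large $m$ there is a data set satisfying Eq. (4) such that every set of at most $\exp((\sqrt3-\delta)m\rho)$ classifiers has hypervolume $o(1)$, uniformly over such sets. The classifiers may be arbitrary and randomized.*

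*Proof.* *The data.* Let $\mathcal T=\Delta\mathbb Z\cap[-A,A]$, with $e^\Delta$ rational. Define
$$R(\lambda,\lambda')=\Delta\sum_{t\in\mathcal T}e^{-|t|}\min(\lambda e^{-t},\lambda'e^t),\qquad D=\Delta^2\sum_{t,t'\in\mathcal T,\ t\ge t'}e^{-(t-t')-|t|-|t'|}.$$
Direct integration gives
$$\iint_{(0,1)^2}\min(e^{-t}/z,e^t/z')\,dz\,dz'=2(1+|t|)e^{-|t|}.$$
As $\Delta\to0$ and $A\to\infty$, we therefore have $\iint R(1/z,1/z')\,dz\,dz'\to3$, while $D\to3/4$. Fix $\Delta$, $A$ and $\zeta\in(0,1)$ such that
$$\frac1{2\sqrt D}\iint_{[\zeta,1]^2}R(1/z,1/z')\,dz\,dz'>\sqrt3-\delta/4. \tag{13}$$

Choose $\eta\le\rho/(m\sqrt D)$, asymptotic to this bound, with $\eta\Delta$ rational. For each $p<q$ and $t\in\mathcal T$, create a *shared* point. It has mass $\eta\Delta e^{-|t|-t}$ under $P_p$, mass $\eta\Delta e^{-|t|+t}$ under $P_q$, and no mass in other classes. The shared mass of each class is at most $M\rho<1$, for a constant $M$ and large $m$. Put the remaining mass of each class on a private point.

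Represent the points by distinct unit vectors. Include $n_p(x)=nP_p(x)$ copies of $x$ in class $p$, where $n$ is a large common multiple of the denominators. For the pair $(p,q)$, Eq. (2) is solved by
$$b=0,\qquad\omega_x=\frac{n_p(x)-n_q(x)}{1+n_p(x)+n_q(x)}.$$
Here the second condition reads $\sum_x\omega_x=0$, which holds by symmetry. As $n\to\infty$, the scores tend to $-\tanh t$ on the points shared by $p$ and $q$. They tend to $1$ on the other points of class $p$, and to $-1$ on the other points of class $q$. For large $n$, Eq. (3) gives $\epsilon_{pq}=\eta^2D$, so Eq. (4) holds.

*One classifier.* Let $e_p\le M\rho$ be the mass of the errors that a given classifier makes on the shared points of class $p$. Define
$$Q(u)=\frac1m\#\{p:e_p\le u\},\qquad\vartheta(u)=-\log\max(Q(u),\zeta).$$
The function $\vartheta$ is nonincreasing, is at most $\log(1/\zeta)$, and vanishes for $u\ge M\rho$.

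Sort the errors as $e_{(1)}\le\dots\le e_{(m)}$. For $i>\zeta m+1$, the $i$-th error contributes a drop of $\log(i/(i-1))\ge1/i$ to $\vartheta$. Also, under class weights $\lambda_p$, a point $x$ shared by $p$ and $q$ contributes at least $\min(\lambda_pP_p(x),\lambda_qP_q(x))$ to the weighted error. By Eq. (13), for large $m$,
$$m\int_0^1\vartheta\ \ge\sum_{i>\zeta m+1}\frac mi\,e_{(i)}\ \ge\ \eta\sum_{\zeta m+1<i<j\le m}R\Big(\frac mi,\frac mj\Big)\ \ge\ (\sqrt3-\delta/3)m\rho. \tag{14}$$

*Typical targets.* Put $U_p=1-V_p$ and $\delta'=\delta/(3\log(1/\zeta))$. Let $\mathcal H$ be the event that
$$\#\{p:U_p<u\}\ge mu-\delta'm\rho\qquad\text{for all }u\le M\rho.$$
This event does not depend on the classifier. Chebyshev's inequality at the boundedly many multiples of $\delta'\rho/2$ in $[0,M\rho]$, together with monotonicity, shows that $P(\mathcal H)\to1$.

On $\mathcal H$, integrating over the level sets of $\vartheta$ and using Eq. (14) gives
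$$\sum_p\vartheta(U_p)\ge m\int_0^1\vartheta-\frac\delta3m\rho\ge(\sqrt3-2\delta/3)m\rho.$$
On the other hand, the arithmetic–geometric mean inequality gives
$$E\Big[1_{U\ge e}\,e^{\sum_p\vartheta(U_p)}\Big]=\prod_p\int_{e_p}^1e^{\vartheta(u)}du\le\Big(\int_0^1Q(u)e^{\vartheta(u)}du\Big)^m\le1.$$
The classifier can dominate $V$ only if $U\ge e$. So it dominates a part of $\mathcal H$ of volume at most $\exp(-(\sqrt3-2\delta/3)m\rho)$. A union bound shows that the hypervolume of the whole set is at most $P(\mathcal H^c)+e^{-\delta m\rho/3}$, which tends to zero. □

The second example shows that the range of Theorem 3.4 cannot be enlarged.

**Theorem 4.2.** *For every $c>1$ and all large $m$ there is a data set with $\kappa\log m\sum_{p\ne q}\epsilon_{pq}\le c$ on which the entire Pareto-optimal set of **PM**, with the voting rule of Property 2.1, has hypervolume $o(1)$.*

*Proof.* We first prescribe the scores and bound their hypervolume. We then realize them as SVM scores.

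*The scores.* In the definition of $\kappa$ we may replace $h$ by $|h|$ and then approximate it in $L^2$. So we can choose a continuous $h>0$ on $[0,1]$, with $\|h\|_2=1$, for which $\varphi=h\star h$ has $\kappa_h=\|\varphi\|_2^2$ as close to $\kappa$ as we wish. Fix $h$, $\beta$ and $\gamma\in(0,1)$ with
$$\beta\kappa_h>1,\qquad\kappa\beta^2\kappa_h/\gamma<c.$$
The function $\varphi$ is nonnegative, even, continuous and supported in $[-1,1]$.

Put $\ell=\gamma\log m$, and let $\Delta\to0$ with $e^\Delta$ rational. On $\Delta\mathbb Z$, choose an even rational-valued function $\nu$ with
$$\nu(t)=(1+o(1))\frac{\beta\Delta}{m\ell}\varphi(t/\ell)$$
uniformly in $t$. Let $Y=t$ with probability $e^{-t}\nu(t)$, and let $Y=-\infty$ otherwise. This is possible because the finite values have total mass $O(e^\ell/m)$.

Put $Z=-\eta Y$ if $Y$ is finite, and $Z=1$ otherwise. Since $\sum_t(-t)e^{-t}\nu(t)>0$, we can choose $\eta\in(0,1/\ell)$ so small that
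$$E[(1-Z)Z]>0. \tag{15}$$

An object has one coordinate $x^{pq}$ for each $p<q$, which will be its score. Write $x^{qp}=-x^{pq}$. The *regular* objects are distributed as follows, with all unspecified coordinates zero.

- In class 1, $x^{1q}=1$ for all $q\ne1$.
- In class $p\ge2$, $x^{p1}=1$. For each $q\notin\{1,p\}$, $x^{1q}=1$ and $x^{pq}$ is an independent copy of $Z$.

Pairs containing class 1 have defect zero. For the other pairs, let $Y'$ be an independent copy of $Y$. Eq. (3) and the Cauchy–Schwarz inequality give
$$\epsilon_{pq}=P(Y+Y'\ge0)\le\frac{\sum_t\nu(t)^2}{1-e^{-\Delta}}=(1+o(1))\frac{\beta^2\kappa_h}{m^2\ell}.$$
Hence $\limsup\kappa\log m\sum_{p\ne q}\epsilon_{pq}<c$.

*The hypervolume.* On an object of class $p\ge2$, class 1 receives $m-2$ votes whatever the thresholds. By the tie rule, $p$ is selected only if it wins every vote. Its accuracy is therefore at most $\prod_{q\notin\{1,p\}}(1-e_{pq})$. Put $U_p=-\log V_p$. If some solution dominates $V$, then
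$$\sum_{q\notin\{1,p\}}e_{pq}\le U_p\qquad\text{for all }p\ge2. \tag{16}$$

Let $T_p=-\log U_p$, which has density $e^{-t}\exp(-e^{-t})$. In the sums below, keep only the classes $p\ge2$ with $T_p\in[0,\ell]$, and give them weights $\lambda_p=e^{2T_p}h(T_p/\ell)^2$.

An object of class $p$ with $Y=t$ and an object of class $q$ with $Y=-t$ have the same score $x^{pq}$. One of them therefore loses this vote. Put $d=\frac12\log(\lambda_p/\lambda_q)=T_p-T_q+O(1)$. For every threshold,
$$\lambda_pe_{pq}+\lambda_qe_{qp}\ge\sqrt{\lambda_p\lambda_q}\sum_te^{-|t-d|}\nu(t)=\sqrt{\lambda_p\lambda_q}\,\frac{2\beta}{m\ell}\Big(\varphi\Big(\frac{T_p-T_q}\ell\Big)+o(1)\Big). \tag{17}$$
The error term is uniform, because $\varphi$ is uniformly continuous.

Consider the random measure $\frac1{m\ell}\sum_pe^{T_p}\delta_{T_p/\ell}$ on $[0,1]$. Its integral against any continuous function has mean tending to the Lebesgue integral, and variance $O(e^\ell/m)$. So it converges weakly, in probability, to Lebesgue measure. Consequently, in probability,
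$$\frac1{m\ell}\sum_p\lambda_pU_p\to\int h^2=1.$$
Likewise, the sum over $p<q$ of the right sides of Eq. (17), divided by $m\ell$, tends in probability to
$$\beta\iint h(u)h(v)\varphi(u-v)\,du\,dv=\beta\kappa_h>1.$$
The missing diagonal terms are negligible, since each atom has mass at most $e^\ell/(m\ell)$. These two limits contradict the $\lambda$-weighted sum of Eq. (16). So the probability that any solution dominates $V$ tends to zero.

*The realization.* Take $n\ge m^5$ regular objects in each class, with exactly the distributions above. For each ordered pair $(p,q)$, add one *special* object $o_{pq}$ to class $p$. It has $x^{pq}=1/2$, and $x^{pq'}=1$ for $q'\notin\{p,q\}$. Its coordinates for pairs not containing $p$ are free for now.

For the pair $p<q$, consider the candidate score $x^{pq}$ and its slacks. The slacks have equal sums in the two classes, by symmetry. Put
$$W_{pq}=\sum_{x\in I_p}\xi_xx-\sum_{x\in I_q}\xi_xx.$$
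The only special objects with nonzero slack are $o_{pq}$ and $o_{qp}$. Every coordinate other than the $pq$-th is free in at least one of them. We can therefore make all those coordinates of $W_{pq}$ vanish, separately for each pair.

The remaining coordinate $w_{pq}$ of $W_{pq}$ is $1/2$ if $p=1$, and $1/2+2nE[(1-Z)Z]$ otherwise. It is positive by Eq. (15). Now multiply the $pq$-th feature of every object by $w_{pq}^{-1/2}$. Eq. (2) then holds with $b=0$ and with $\omega$ equal to $w_{pq}^{1/2}$ times the $pq$-th unit vector. So the SVM scores are exactly the prescribed ones.

The special objects change each accuracy by at most $m^{-4}$ and each defect by at most $2m^{-4}$. They therefore increase the hypervolume by at most $m^{-3}$, and they preserve the bound on the defects for large $m$. □

## 5. Conclusions

We have determined the worst-case size of a good approximation set for **PM**, to first order in the exponent. When $m\rho\to\infty$ and $\kappa\rho^2\log m\le c<1$, its logarithm is $(\sqrt3+o(1))m\rho$. This size is attained by drawing one random weight per class and tuning each binary threshold separately.

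By Theorem 4.1, retraining, kernels, all-together models and randomization cannot improve this exponent in the worst case. On those data a menu of fixed size has vanishing hypervolume, even though a single classifier has every class accuracy tending to one.

The condition on $\kappa\rho^2\log m$ is also sharp for **PM**. The example showing this uses the tie rule of Property 2.1, and it makes no claim about other ways of combining the pairwise scores.

## Appendix A. Proof of Lemma 3.2

Suppose that $H_1$ and $H_2$ are supported in intervals of length $J$. Plancherel's theorem, the Cauchy–Schwarz inequality and rescaling give
$$\|H_1\star H_2\|_2^2\le\|H_1\star H_1\|_2\,\|H_2\star H_2\|_2\le\kappa J\,\|H_1\|_2^2\|H_2\|_2^2. \tag{A.1}$$

It is enough to bound
$$\langle h_1,Th_2\rangle=E[e^Y(h_1\star h_2)(Y)]$$
for nonnegative unit vectors $h_1,h_2\in L^2[0,L]$. We first replace these functions by slowly varying ones. Put $w=L^{1/3}$ and
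$$k(t)=\sqrt{2/w}\,\sin(\pi t/w)1_{[0,w]}(t),\qquad H_i(t)=\Big(\int h_i(u)^2k(t-u)^2du\Big)^{1/2}.$$
Then $\|k\|_2=1$ and $\|k'\|_2=\pi/w$. Each $H_i$ is a unit vector supported in $[0,L+w]$. By the reverse triangle inequality,
$$\|H_i(\cdot+d)-H_i\|_2\le\|k(\cdot+d)-k\|_2\le\pi|d|/w.$$
So $H_i$ has a weak derivative with $\|H_i'\|_2\le\pi/w$.

Let $R=H_1\star H_2$, which is continuously differentiable and compactly supported. The Cauchy–Schwarz inequality in $u$ gives
$$(h_1\star h_2)(y)=\iint h_1(u)h_2(u-y)k(t-u)^2\,du\,dt\le\int H_1(t)H_2(t-y)\,dt=R(y).$$
Therefore
$$\langle h_1,Th_2\rangle\le E[e^YR(Y)]=\int(e^tR(t))'P(Y\ge t)\,dt=\int(R+R')\psi.$$
Since $\int RR'=0$ and $R'=H_1'\star H_2$, Eq. (A.1) yields
$$\|R+R'\|_2^2=\|R\|_2^2+\|R'\|_2^2\le\kappa(L+w)(1+\pi^2/w^2).$$
A last application of the Cauchy–Schwarz inequality completes the proof. □
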